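# The Price of Batching in Robust Best-arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of feedback are needed for robust best-arm identification in $d$-dimensional linear bandits. Wang, Vakili and Bogunovic introduced this problem and proposed a static algorithm and an algorithm with logarithmically many phases. Without perturbations, one round is within a factor $O(\log d)$ of the minimax sample complexity on every set of $\mathrm{poly}(d)$ arms. We show that three perturbations per arm can make nearly $d$ rounds necessary. For every $B\le cd/\log^2 d$, we construct $\mathrm{poly}(d)$ arms on which a sequential learner finds an $\varepsilon$-optimal robust arm with $O(B\log d/\varepsilon^2)$ samples, while every learner with $B$ batches needs $\Omega(d/\varepsilon^2)$. A general simulation of sequential learners shows that this separation is tight. The largest possible loss from using $B$ batches is $\Theta(d)$ for $B=1$ and $\Theta(d/(B\log d))$ for $2\le B\le d^{1-\gamma}$, for any fixed $\gamma\in(0,1)$.

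## 1 Introduction

A dose or a controller that is tuned in a simulator should still work when it is implemented inaccurately. Wang, Vakili and Bogunovic [1] model this task as *robust best-arm identification* (RBAI). The learner simulates an arm together with a perturbation, observes a noisy linear reward, and looks for the arm with the best worst-case reward.

Expensive simulations are usually run in parallel batches, and both algorithms of [1] have this form. Their static allocation follows a design chosen in advance and uses $\tilde O(d/\Delta^2)$ samples, where $\Delta$ is the robust gap. Their Robust RAGE changes its design $O(\log(1/\Delta))$ times. For ordinary linear bandits with a moderate number of arms, so little adaptivity loses almost nothing.

We determine how much it can lose in the robust problem. Perturbations can force the learner to follow a long hidden path, where each measurement indicates which measurement to make next. No learner with few batches then improves on the static guarantee by more than a logarithm, although a sequential learner saves almost the whole factor $d$.

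**Related Work.** The algorithms of [1] build on experimental design for linear bandits [2, 3]. Max-min objectives were studied earlier for independent arms [4] and for kernels [5]. These works do not give lower bounds on the number of batches.

The closest result is by Maiti, Xu and Jamieson [6], for ordinary linear bandits. At constant confidence, every spanning arm set $\mathcal X$ needs $\Omega(d/\varepsilon^2)$ samples, and one batch of $O(d\log|\mathcal X|/\varepsilon^2)$ samples suffices. Adaptivity therefore gains at most $O(\log|\mathcal X|)$. They also separate one batch from full adaptivity polynomially on an infinite arm set. Meisami [7] studies adaptivity for estimating the optimal value. For independent arms, the loss from limited adaptivity falls rapidly with the number of rounds [8, 9]. Strong round lower bounds are known in other query models, including property testing [10] and submodular minimization [11].

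Our proofs use several known ideas. The arms encode a pebbling contradiction [12]. We compress its many variables into few dimensions, in the spirit of Razborov's hardness condensation [13], using DeVore's incoherent vectors [14]. The sequential learner adapts noisy backtracking [15]. The batched simulation stores observations for later use [16] and splits them by Gaussian thinning [17]. It rounds them with Wilson's coupling [18] and pre-fetches possible futures, as Brockwell [19] does for Markov chains.

**Main contributions.** Section 2 gives the batch lower bound with three perturbations per arm and polynomially many arms. Section 3 gives the sequential learner for these instances and a simulation theorem that matches the separation up to a constant factor. Section 4 extends the lower bound in two ways. Two perturbations per arm suffice when mean rewards are bounded. Also, no algorithm can meet the instance-dependent guarantee stated for Robust RAGE with that algorithm's number of phases.

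## 2 Problem Statement

A *system* $\mathcal S$ consists of a finite arm set $\mathcal X\subset\mathbb R^d$ and finite perturbation sets $\mathcal Y(x)\subset\mathbb R^d$. Write $\mathcal Z(x)=x-\mathcal Y(x)$ and $\mathcal Z=\bigcup_x\mathcal Z(x)$. Pulling $z\in\mathcal Z$ returns $z^\top\theta$ plus independent $\mathcal N(0,1)$ noise, where $\theta$ is unknown. The robust value of an arm is
$$V_\theta(x)=\min_{z\in\mathcal Z(x)}z^\top\theta .$$
An arm is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the largest. The *robust gap* $\Delta$ is the difference between the two largest values. Only the sets $\mathcal Z(x)$ matter, so we often specify them directly. If $\mathcal Z$ does not span $\mathbb R^d$, one may restrict to its span.

A *$B$-batch learner* submits a list of pulls and observes their rewards, at most $B$ times, and then returns an arm. It may randomize, and each list and its length may depend on earlier rewards. It has *budget* $n$ if it never makes more than $n$ pulls.

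Let $N_B(\mathcal S,\varepsilon,\delta)$ be the least budget with which such a learner returns an $\varepsilon$-optimal arm with probability at least $1-\delta$ for every $\theta\in\mathbb R^d$. Sequential learners correspond to $B=\infty$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/4$.

**Definition 1 (Price of batching).** With the supremum over all systems in $\mathbb R^d$ and all $\varepsilon$,
$$\Lambda(d,B)=\sup_{\mathcal S,\varepsilon}\frac{N_B(\mathcal S,\varepsilon,0.1)}{\max\{d^2,\;N_\infty(\mathcal S,\varepsilon,0.05)\}}.$$

The term $d^2$ removes the effect of rounding a design to whole pulls. Any two fixed error levels in the same order give the same result.

**Theorem 1.** *As $d\to\infty$, we have $\Lambda(d,1)=\Theta(d)$. For every fixed $\gamma\in(0,1)$,*
$$\Lambda(d,B)=\Theta\!\left(\frac{d}{B\log d}\right)\qquad\text{uniformly over }2\le B\le d^{1-\gamma}.$$

The upper bounds follow from Theorem 4 with $\eta=0.05$. The lower bounds follow from Proposition 1 and from Theorems 2 and 3, with $\varepsilon=1/d$.

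### 2.1 Lower Bound

In our constructions, $c>0$ is a sufficiently small absolute constant, $d$ is sufficiently large, and $1\le B\le cd/\log^2d$. Put
$$s=\lceil12\log_2d\rceil,\qquad L=s(B+1)=\Theta(B\log d).$$

Consider the layered graph with nodes $(\ell,w)$, where $0\le\ell\le L$ and $w\in\{0,1\}^s$. It has at most $2d^{13}$ nodes. The root is $o=(0,0^s)$, and the nodes of layer $L$ are sinks. Any other node $v=(\ell,w)$ with $\ell<L$, and the root itself, has the two children
$$v0=(\ell+1,w_2\cdots w_s0),\qquad v1=(\ell+1,w_2\cdots w_s1).$$

Appendix A.1 assigns nearly orthogonal unit vectors $\phi_v$ to the nodes, all orthogonal to a unit vector $e_0$. Define
$$a_v=\phi_v-e_0,\qquad b_v=-(a_{v0}+a_{v1}),$$
with $b_v=0$ at sinks. Add a start node $\star$ whose two children are both $o$, with $a_\star=0$ and $b_\star=-2a_o$.

The system $\mathcal S_3$ has one arm $x_v=a_v$ for each node, including $\star$, with $\mathcal Y(x_v)=\{0,a_v,a_v-b_v\}$. Thus
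$$\mathcal Z(x_v)=\{a_v,\,0,\,b_v\}.$$

**Theorem 2 (RBAI batch lower bound).** *For every $B$-batch learner on $\mathcal S_3$ with budget at most $cd/\varepsilon^2$, there is a parameter with robust gap $\Delta\in[7\varepsilon/4,9\varepsilon/4]$ on which the learner returns the best robust arm with probability at most $2/\sqrt d$.*

The proof (Appendix A) plants a random path from the root, and the best arm is its last node. Since there are many more nodes than dimensions, every pull can leak information about distant parts of the path. We arrange the vectors so that this leakage is too small for the learner to advance more than $s$ layers per batch.

The result also covers random stopping times. By truncation and Markov's inequality, no $\delta$-PAC learner can use at most $B/4$ batches and $cd/(4\varepsilon^2)$ pulls in expectation on all of these instances.

With a single batch, the loss is larger by a logarithm.

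**Proposition 1.** *For $d\ge5$, there is a system with $2(d-2)$ arms and two perturbations per arm such that $N_2(\mathcal S,\varepsilon,0.05)=O(1/\varepsilon^2)$ and $N_1(\mathcal S,\varepsilon,0.1)\ge0.16(d-2)/\varepsilon^2$.*

## 3 Algorithms

### 3.1 Sequential Backtracking Algorithm

Write $\bar a_v=a_v^\top\theta$. Every arm of $\mathcal S_3$ has value at most zero. Without noise, we could start at $\star$ and move to a child with $\bar a\ge0$ for as long as one exists. This walk ends at an arm of value zero. Algorithm 1 uses backtracking to correct the errors caused by noise.

**Algorithm 1.** Start with a stack containing $\star$, and repeat the following $2(L+1)$ times.

1. Let $v$ be the top node. Use fresh pulls to estimate $\bar a$ at $v$ and at its children, so that all estimates $\hat a$ are within $\varepsilon/4$ with probability at least $1-\delta/6$. Take $\hat a_\star=0$.
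2. If $\hat a_v<-\varepsilon/2$, pop $v$.
3. Otherwise, if some child has $\hat a\ge0$, push one such child.
4. Otherwise, record a vote for $v$.

Return the arm of a uniformly random vote, or any arm if there are no votes.

**Theorem 3.** *On $\mathcal S_3$ the following hold.*

*(i) For every $\theta\in\mathbb R^d$, Algorithm 1 returns an $\varepsilon$-optimal arm with probability at least $1-\delta$, using $O(L\log(1/\delta)/\varepsilon^2)$ pulls.*

*(ii) A learner that does not know $\Delta$ returns the best robust arm with probability at least $1-\delta$ whenever that arm is unique. For $0<\Delta\le1$, its expected number of pulls is*
$$O\!\left(\frac{L+\log(1/\delta)+\log\log(4/\Delta)}{\Delta^2}\right).$$

Part (ii) places the separation in the exact-identification setting of [1]. The proof is in Appendix B.

### 3.2 Batched Simulation Algorithm

We next show that no system gives a larger separation. Call a random vector $S\sim\mathcal N(P\theta,P)$ a *reserve with information $P$*. Pulling a fixed list $(z_t)$ gives rewards $(r_t)$ and the reserve $\sum_t r_tz_t$, with information $\sum_tz_tz_t^\top$. Independent reserves can be added. A reserve can also be split.

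**Lemma 1 (Gaussian thinning).** *If $0\preceq Q\preceq P$, a reserve with information $P$ can be split into independent reserves with information $Q$ and $P-Q$, without knowledge of $\theta$.*

The simulator answers a sequential learner's pull of $z$ by splitting $zz^\top$ off a reserve. When the reserve runs low in some direction, it is replenished with a real measurement. We round this measurement so that it remains exactly Gaussian but has few likely values. One batch can then prepare for all likely outcomes of about $\log(d/B)$ consecutive replenishments.

**Theorem 4.** *Let $\mathcal Z\subset\mathbb R^d$ be finite, and let $\mathcal A$ be any sequential learner with budget $n\ge d^2$.*

*(i) A one-batch learner with budget $(d+1)n$ has the same output distribution as $\mathcal A$ for every $\theta$.*

*(ii) For $\eta\in(0,1)$ and $2\le B\le d$, there is a $B$-batch learner with budget*
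$$C_\eta\,n\,\frac{d/B}{\log(2d/B)}$$
*whose output distribution is within total variation distance $\eta$ of that of $\mathcal A$ for every $\theta$. The constant $C_\eta$ depends only on $\eta$.*

The full procedure and proof are in Appendix C.

## 4 Examples

The hidden path gives two further lower bounds, both proved in Appendix D.

**Example 1: Sign flips.** Let $\mathcal Y(x)=\{0,2x\}$, so that $V_\theta(x)=-|x^\top\theta|$. Take the segment $[a_o,e_0]$ and, for every node $v\ne\star$, the two segments
$$[a_v,\;a_v-2e_0],\qquad[a_v+b_v-2e_0,\;-e_0].$$
Divide each segment into $\lceil8/\varepsilon\rceil$ equal parts. The resulting $O(d^{13}/\varepsilon)$ grid points are the arms of $\mathcal S_2$.

**Theorem 5.** *Let $\varepsilon\le1/11$, and restrict to parameters with $|z^\top\theta|\le1$ for all $z\in\mathcal Z$. On $\mathcal S_2$, a sequential learner finds an $\varepsilon$-optimal arm with probability $1-\delta$ using $O(L\log(1/\delta)/\varepsilon^2)$ pulls. Every $B$-batch learner with this guarantee needs more than $cd/\varepsilon^2$ pulls.*

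**Example 2: Paths as arms.** All arms of $\mathcal S_3$ share the action $0$, so ties occur on an open set of parameters. Ties are not needed for a separation. Let $\mathcal S_{\rm path}$ have one arm for each path $o=v_0,v_1,\dots,v_L$, with action set
$$\{\phi_{v_\ell}-\phi_{v'_\ell}:1\le\ell\le L\},$$
where $v'_\ell$ is the other child of $v_{\ell-1}$. There are $2^L$ arms, but $|\mathcal Z|\le2d^{13}$.

Let $x^*$ be the best robust arm, and put $A_\lambda=\sum_z\lambda_zzz^\top$ for a distribution $\lambda$ on $\mathcal Z$. The complexity measure of [1] is
$$H_{\rm R}=\inf_\lambda\max_{z\in\mathcal Z(x^*)}\max_{x'\ne x^*}\min_{z'\in\mathcal Z(x')}\frac{\|z-z'\|^2_{A_\lambda^{-1}}}{\max\{(z-z')^\top\theta,0\}^2}.$$

**Theorem 6.** *On $\mathcal S_{\rm path}$, the best robust arm is unique outside finitely many hyperplanes, and $H_{\rm R}\le4L/\Delta^2$ whenever it is unique. Moreover, $N_\infty(\mathcal S_{\rm path},\varepsilon,\delta)=O(L\log(L/\delta)/\varepsilon^2)$. The conclusion of Theorem 2 holds for this system with $\Delta\in[15\varepsilon,17\varepsilon]$.*

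Theorem 3 of [1] and its proof assert that Robust RAGE finishes in $\bar t=\lceil\log_2(4/\Delta)\rceil$ phases with $O(\bar tH_{\rm R}\log(|\mathcal Z|\bar t/\delta)+\bar t|\mathcal Z|)$ pulls. Take $\varepsilon=d^{-7}$, $B=\lceil7\log_2d\rceil$ and constant $\delta$. That bound is then $O(\log^4d/\varepsilon^2)$, whereas Theorem 6 requires $\Omega(d/\varepsilon^2)$. So the assertion cannot hold in general, and changing the design used in each phase cannot restore it.

## 5 Conclusions

Polynomially many arms with three perturbations each already incur the largest price of batching that any Gaussian linear experiment can incur, for $2\le B\le d^{1-\gamma}$. To stay within a constant factor of the sequential sample complexity, $\Omega(d/\log^2d)$ batches are necessary and $d$ batches are sufficient.

Our bounds leave a polylogarithmic gap when $B=d^{1-o(1)}$. We also leave open whether two perturbations suffice for the many-batch lower bound when $\theta$ is unrestricted, and whether Theorem 4 extends beyond Gaussian noise.

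## References

1. W. Wang, S. Vakili, I. Bogunovic. Robust best-arm identification in linear bandits. arXiv:2311.04731, 2023.
2. M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.
3. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
4. A. Garivier, E. Kaufmann, W. Koolen. Maximin action identification: a new bandit framework for games. COLT, 2016.
5. I. Bogunovic, J. Scarlett, S. Jegelka, V. Cevher. Adversarially robust optimization with Gaussian processes. NeurIPS, 2018.
6. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. COLT, 2026. arXiv:2605.15663.
7. A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
8. A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
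9. C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. FOCS, 2019.
10. C. Canonne, T. Gur. An adaptivity hierarchy theorem for property testing. CCC, 2017.
11. D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS, 2022.
12. E. Ben-Sasson, A. Wigderson. Short proofs are narrow: resolution made simple. J. ACM, 2001.
13. A. Razborov. A new kind of tradeoffs in propositional proof complexity. J. ACM, 2016.
14. R. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity, 2007.
15. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
16. P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
17. A. Neufeld, A. Dharamshi, L. Gao, D. Witten. Data thinning for convolution-closed distributions. JMLR, 2024.
18. D. Wilson. Layered multishift coupling for use in perfect sampling algorithms. Fields Institute Communications 26, 2000.
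19. A. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. J. Comput. Graph. Statist., 2006.
20. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Lower Bound Proofs

### A.1 Vectors and hard instances

By Bertrand's postulate, there is a prime $q$ with $d/(9s)\le q^2\le(d-1)/(2s)$. Reserve one coordinate for $e_0$, and take $2s$ disjoint blocks of other coordinates, each indexed by $\mathbb F_q^2$.

For large $d$ we have $q^{27}\ge2d^{13}$. We can therefore assign distinct polynomials $f_v$ over $\mathbb F_q$, of degree at most $26$, to the nodes $v\ne\star$. For $v$ in layer $\ell$, let $\phi_v$ be $\sigma_\ell/\sqrt q$ times the indicator of the graph of $f_v$, placed in block $\ell\bmod2s$. The signs $\sigma_\ell\in\{\pm1\}$ are chosen below.

These are unit vectors, and vectors in different blocks are orthogonal. Distinct polynomials agree at no more than $26$ points, so for $u\ne v$,
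$$|\phi_u^\top\phi_v|\le\mu:=26/q<1,\qquad\mu^2\le6084\,s/d.\tag{1}$$

A string $\omega\in\{0,1\}^L$ defines the path $v_\ell=(\ell,\omega_{\ell-s+1}\cdots\omega_\ell)$, where $\omega_j=0$ for $j\le0$. Put
$$\theta_\omega=2\varepsilon e_0+8\varepsilon\sum_{\ell=0}^L\phi_{v_\ell}.$$
Call $\omega$ *clean* if every node $u\ne\star$ satisfies
$$\Big|\sum_{\ell:\,v_\ell\ne u}\phi_u^\top\phi_{v_\ell}\Big|\le\frac1{32}.\tag{2}$$

Choose the signs independently and uniformly. For fixed $u$ and $\omega$, the left side of (2) is the absolute value of a Rademacher sum. It has at most $L/(2s)+1\le2B$ nonzero coefficients, each at most $\mu$. By Hoeffding's inequality, (2) fails with probability at most
$$2\exp\!\big(-1/(4096B\mu^2)\big)\le d^{-14},$$
where we used $B\le cd/\log^2d$.

A union bound over $u$, followed by averaging over $\omega$, gives signs for which a fraction at least $1-2/d$ of the strings are clean. Fix these signs. For clean $\omega$,
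$$a_v^\top\theta_\omega\in\begin{cases}6\varepsilon+[-\varepsilon/4,\varepsilon/4]&\text{if }v\text{ is on the path},\\-2\varepsilon+[-\varepsilon/4,\varepsilon/4]&\text{if }v\ne\star\text{ is off the path}.\end{cases}\tag{3}$$

### A.2 The path cannot be followed in $B$ batches

Call an action *local* if it can be written as $c_0e_0+\sum_{v\in T}c_v\phi_v$ with $|T|\le3$ and $\sum_{v\in T}|c_v|\le3$. Fix one such representation for each action, and say that the action *touches* the nodes in $T$. All actions of $\mathcal S_3$, $\mathcal S_2$ and $\mathcal S_{\rm path}$ are local.

**Lemma 2.** *Let $\alpha=8\varepsilon$ and let $\omega$ be uniform. Under $\theta_\omega$, a $B$-batch learner with local actions and budget $n\le10^{-6}d/\alpha^2$ guesses $v_L$ with probability at most $d^{-1/2}$.*

*Proof.* By conditioning on its random seed, we may assume that the learner is deterministic. Let $\tau=1/(144\alpha^2)$. For $0\le i\le B$, let $H_i$ be the set of nodes touched by at least $\tau$ pulls in the first $i$ batches. Let $H_{B+1}$ be $H_B$ together with the final guess. Then
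$$|H_i|\le3n/\tau+1\le d.$$
For $i\ge1$, the set $H_i$ is determined by the rewards of the first $i-1$ batches.

Let $G_i$ be the event that $v_\ell\notin H_i$ for all $\ell\ge si$. The event $G_0$ always holds, and a correct guess violates $G_{B+1}$. Hence a correct guess implies one of the events
$$G_{i-1}\cap\{v_\ell\in H_i\},\qquad1\le i\le B+1,\quad si\le\ell\le L.\tag{4}$$
There are at most $d^2$ such events. We bound the probability of each by $d^{-5/2}$.

Fix $i$ and $\ell$, and condition on all bits of $\omega$ except $w=\omega_{\ell-s+1}\cdots\omega_\ell$. Then $v_\ell=(\ell,w)$. Only path nodes with layers in the window $W=\{j\le L:|j-\ell|<s\}$ depend on $w$. Thus
$$\theta_\omega=\theta^0+g_w,\qquad g_w=\alpha\sum_{j\in W}\phi_{v_j},$$
where $\theta^0$ does not depend on $w$.

The layers of $W$ use distinct blocks. So for any node $v$, at most one term of $\phi_v^\top g_w$ is nonzero. A local action $z$ therefore satisfies $|z^\top g_w|\le3\alpha$ always, and $|z^\top g_w|\le3\alpha\mu$ if it touches no $v_j$ with $j\in W$.

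Every layer of $W$ exceeds $s(i-1)$. On $G_{i-1}$, at most $2s\tau$ pulls of the first $i-1$ batches touch these path nodes. Summing over those batches and using (1), we get on $G_{i-1}$
$$\mathcal E_w:=\sum_t(z_t^\top g_w)^2\le18s\tau\alpha^2+9n\alpha^2\mu^2\le s/4.\tag{5}$$

Let $\mathbb Q$ and $\mathbb P_w$ be the laws of the first $i-1$ batches under $\theta^0$ and $\theta^0+g_w$. Their likelihood ratio is
$$\Psi_w=\frac{d\mathbb P_w}{d\mathbb Q}=\exp\Big(\sum_t(r_t-z_t^\top\theta^0)\,z_t^\top g_w-\mathcal E_w/2\Big).$$
The variable $\Psi_w^2e^{-\mathcal E_w}$ is the likelihood ratio for the parameter $\theta^0+2g_w$, so its $\mathbb Q$-expectation is one.

Let $F_w$ be the event (4) for the given $w$. It is determined by the first $i-1$ batches. By Cauchy–Schwarz and (5),
$$\mathbb P_w(F_w)\le\sqrt{\mathbb E_{\mathbb Q}[\Psi_w^2\mathbf 1_{F_w}]\,\mathbb Q(F_w)}\le\sqrt{e^{s/4}\,\mathbb Q\big((\ell,w)\in H_i\big)}.$$
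Since $\mathbb Q$ does not depend on $w$, we have $\sum_w\mathbb Q((\ell,w)\in H_i)\le d$. Jensen's inequality and $e^{1/4}\le\sqrt2$ now give
$$2^{-s}\sum_w\mathbb P_w(F_w)\le\sqrt{e^{s/4}2^{-s}d}\le\sqrt{2^{-s/2}d}\le d^{-5/2}.\qquad\square$$

### A.3 Proof of Theorem 2

Let $\omega$ be clean. By (3), the arm $x_{v_L}$ has value zero. Every other path node $v$ has exactly one child on the path, so $b_v^\top\theta_\omega\le-7\varepsilon/2$. The same bound holds for $b_\star$. Every off-path arm has value at most $-7\varepsilon/4$, and an off-path sink has value at least $-9\varepsilon/4$.

Thus $x_{v_L}$ is the best arm and the gap is as claimed. By Lemma 2, the average success probability over clean strings is at most $d^{-1/2}/(1-2/d)\le2/\sqrt d$. $\square$

### A.4 Proof of Proposition 1

Let $u_1,\dots,u_{d-2}$ be the vertices of a regular polygon on the unit circle in the first two coordinates. Let $f_1,\dots,f_{d-2}$ be the remaining basis vectors. For $\sigma=\pm1$, give arm $(i,\sigma)$ the action set $\{u_i,u_i+\sigma f_i\}$. Its value is $u_i^\top\theta+\min\{0,\sigma f_i^\top\theta\}$, and the optimal value is $\max_iu_i^\top\theta$.

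Some two vertices form an angle between $\pi/3$ and $2\pi/3$. A first batch of $O(1/\varepsilon^2)$ pulls of these two estimates every $u_i^\top\theta$ within $\varepsilon/4$. For the empirically best $i$, a second batch estimates $f_i^\top\theta$ within $\varepsilon/2$. Both succeed with probability at least $0.95$, and the estimated sign then gives an $\varepsilon$-optimal arm.

The pulls of a one-batch learner do not depend on $\theta$. If its budget is $n$, then for some $i$ it pulls $u_i\pm f_i$ at most $n/(d-2)$ times in expectation. For large $M$, the only $\varepsilon$-optimal arm under $Mu_i\pm2\varepsilon f_i$ is $(i,\pm1)$. The two transcript laws must therefore be at total variation distance at least $0.8$. Their relative entropy is at most $8\varepsilon^2n/(d-2)$, and Pinsker's inequality gives the claim. $\square$

## B Proof of Sequential Algorithm Complexity

**Proof of Theorem 3(i).** Each step takes $O(\log(1/\delta)/\varepsilon^2)$ pulls. Call a step *accurate* if all its estimates are within $\varepsilon/4$, and let $I$ count the other steps. Then $\mathbb EI\le(L+1)\delta/3$.

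A node pushed in an accurate step has $\bar a\ge-\varepsilon/4$, so no accurate step pops it. Each pop can thus be charged to a distinct inaccurate step, namely the pop itself or the matching push. There are at most $I$ pops and at most $L+1+I$ pushes. Hence there are at least $L+1-2I$ votes.

An accurate vote for $v$ implies $a_v^\top\theta\ge-3\varepsilon/4$ and $b_v^\top\theta\ge-\varepsilon/2$, so $x_v$ is $\varepsilon$-optimal. At most $I$ votes are inaccurate. If $I\le(L+1)/3$, a random vote therefore fails with probability at most $3I/(L+1)$. The same bound is trivial for larger $I$. Its expectation is at most $\delta$. $\square$

**Proof of Theorem 3(ii).** Let $x_v$ be the unique best arm. We first show that each nonzero vector among $a_v,b_v$ has mean at least $\Delta/2$.

The noiseless walk of Section 3.1, started at any node $u$, ends at an arm of value at least $\min\{\bar a_u,0\}$. Started at $\star$, it must end at $v$. Started at a child of $v$, or at another node of the layer of $v$, it cannot end at $v$. All such nodes therefore have $\bar a\le-\Delta$. In particular, $b_v^\top\theta\ge2\Delta$ unless $v$ is a sink.

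If $v\ne\star$, its predecessor on the walk from $\star$ has $\bar a\ge0$ and value at most $-\Delta$. The means of its two children thus sum to at least $\Delta$. Each of these children either is $v$ or has negative mean, so $\bar a_v\ge\Delta/2$.

Now, for $j=1,2,\dots$, run Algorithm 1 with accuracy $\varepsilon_j=2^{-j}$ and error probability $0.05$, obtaining an arm $x_u$. Estimate the means of the nonzero vectors among $a_u,b_u$ within $\varepsilon_j/4$, with total failure probability $\delta/(20j^2)$. Return $x_u$ if all these estimates exceed $\varepsilon_j/4$.

With probability at least $1-\delta$, no such test is inaccurate. A returned arm then has value zero and is best. Once $\varepsilon_j<\Delta$, each stage stops with probability at least $0.9$. Stage $j$ costs $O(4^j(L+\log(j/\delta)))$ pulls, and summing gives the stated expectation. $\square$

## C Proof of Batched Simulation Complexity

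**Proof of Lemma 1.** Write $P^+$ for the pseudoinverse. From $0\preceq Q\preceq P$ we get $QP^+P=Q$ and $QP^+Q\preceq Q$. Set $S_1=QP^+S+G$, with an independent $G\sim\mathcal N(0,Q-QP^+Q)$. Then $S_1\sim\mathcal N(Q\theta,Q)$ and $\operatorname{Cov}(S_1,S)=Q$. Hence $S-S_1$ is independent of $S_1$ and is a reserve with information $P-Q$. $\square$

For $z\ne0$, a reserve with information $zz^\top$ equals $rz$ with $r\sim\mathcal N(z^\top\theta,1)$, so it simulates a pull of $z$. A pull of $0$ is simulated by pure noise.

We work in the span of $\mathcal Z$. The Kiefer–Wolfowitz theorem [20, Theorem 21.1] gives a design $\lambda$ on at most $d(d+1)/2$ actions with $\|z\|^2_{A_\lambda^{-1}}\le d$ for all $z\in\mathcal Z$. For $\rho>0$, pull each $z$ exactly $\lceil\lambda_zd/\rho\rceil$ times. This takes at most $d/\rho+d^2$ pulls. After a linear change of coordinates, these pulls have information $I$, and
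$$\|z\|_2^2\le\rho\qquad\text{for all }z\in\mathcal Z.\tag{6}$$

**Proof of Theorem 4(i).** Take $\rho=1/n$. Any $n$ pulls have total information at most $I$. We can therefore answer them one at a time by Lemma 1, applied conditionally on the history of $\mathcal A$. $\square$

**Proof of Theorem 4(ii).** Split the run of $\mathcal A$ into $K=\lfloor B/2\rfloor$ epochs of $h=\lceil n/K\rceil$ pulls, adding dummy pulls if needed. Then $2d\le h\le6n/B$. Let $k\in\{1,\dots,d\}$ be chosen later, and put $\rho=k/(2h)\le1/4$.

The first batch runs the list giving (6) twice. One copy gives a reserve $S$ with information $P=I$. The other gives an independent predictor $\hat\theta\sim\mathcal N(\theta,I)$.

*Step 1: Gaussian rounding [18].* Let $R$ be the length of a standard Gaussian vector in $\mathbb R^3$, and let $U$ be independent and uniform on $[0,1]$. Write $[x]$ for the point of the lattice $2R(\mathbb Z+U)$ nearest to $x$.

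For fixed $x$ and $R$, the error $[x]-x$ is uniform on $[-R,R]$. This is also the law of one coordinate of a uniform point on the sphere of radius $R$ in $\mathbb R^3$. Averaging over $R$ gives $[x]-x\sim\mathcal N(0,1)$ for every $x$. We will also use $\mathbb E[1/R]=\sqrt{2/\pi}<1$.

*Step 2: An exact simulation with few requests.* Within an epoch, let $D$ be the information of the pulls simulated so far in that epoch. We maintain
$$0\preceq I-P\preceq D.\tag{7}$$
Before each simulated pull, while $P$ has a unit eigenvector $u$ with eigenvalue below $1/2$, perform the following *top-up*.

- Request two real pulls for each pull simulated so far in the epoch. By (7), their information satisfies $2D\succeq uu^\top$.
- Use Lemma 1 to extract $X\sim\mathcal N(u^\top\theta,1)$ from them.
- Round with a fresh pair $(R,U)$, obtaining $[X]\sim\mathcal N(u^\top\theta,2)$.
- Add $[X]u/2$ to $S$, and add $uu^\top/2$ to $P$.

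The added vector is a reserve with information $uu^\top/2$, and (7) is preserved. When the top-ups end, $P\succeq I/2\succeq zz^\top$ for every action $z$. We answer the next pull by splitting $zz^\top$ off $S$, which also preserves (7).

At the end of the epoch, a *closing request* makes its $h$ pulls for real. We split off information $I-P\preceq D$ from them and add it to $S$, restoring $P=I$.

The matrices $P,D$ and the vectors $u$ depend only on the actions of $\mathcal A$. By induction, $S$ is a reserve with information $P$ conditionally on the history of $\mathcal A$. The simulation is therefore exact.

During an epoch, simulated pulls increase $\operatorname{tr}(I-P)$ by at most $h\rho=k/2$. Each top-up decreases it by $1/2$, and it stays nonnegative. Whatever values are observed, an epoch thus has at most $k$ top-ups. Every request has at most $2h$ pulls.

*Step 3: Top-ups are predictable.* Define the *correction* of a top-up to be the integer
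$$J=\frac{[X]-[u^\top\hat\theta]}{2R}.$$
It satisfies $|J|\le1+|X-u^\top\hat\theta|/(2R)$.

Step 2 never uses $\hat\theta$. Conditionally on the past of that simulation and on $R$, we therefore have $X-u^\top\hat\theta\sim\mathcal N(0,2)$. Each top-up thus has conditional expectation $\mathbb E|J|\le2$.

Let $\Sigma$ be the sum of $|J|$ over the whole run, and put $M=\lceil2k/\eta\rceil$. Then $\mathbb E\Sigma\le2kK$, so
$$\mathbb P(\Sigma>MK)\le\eta.\tag{8}$$

*Step 4: Pre-fetching.* Draw all auxiliary randomness in advance, including the seed of $\mathcal A$ and the randomness for splitting and rounding. Since $[X]=[u^\top\hat\theta]+2RJ$, the current state and the upcoming corrections determine all remaining requests of the epoch.

To form a batch, consider every possible sequence $(j_1,\dots,j_i)$ of upcoming corrections in the epoch with $i\ge0$ and $\sum_l|j_l|\le M$. Include a separate copy of the request that would follow that sequence. The number of sequences is at most
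$$(k+1)\,2^k\binom{M+k}{k}\le\big(4e(1+M/k)\big)^k\le(44/\eta)^k.$$

After receiving the batch, continue Step 2, reading only the copies indexed by the true corrections. Stop when the epoch closes, or when the absolute corrections read in this batch sum to more than $M$. Discard the unread rewards.

Each copy is selected before its rewards are inspected and is read at most once. Its rewards therefore have the law of fresh pulls, and Steps 2 and 3 apply unchanged.

Exactly $K$ batches close an epoch. Every other pre-fetching batch contributes more than $M$ to $\Sigma$. If $\Sigma\le MK$, there are at most $K-1$ of these, and the total number of batches is at most $1+K+(K-1)\le B$. We abort if more than $B$ are needed. By (8), this changes the output distribution by at most $\eta$.

*Step 5: The budget.* Put $F=d/B$. The number of pulls is at most
$$\frac{4dh}{k}+2d^2+2hB(44/\eta)^k\le n\Big(\frac{24F}{k}+2+12(44/\eta)^k\Big).$$
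Choose $k=\max\{1,\lfloor\log F/(2\log(44/\eta))\rfloor\}$. Then $(44/\eta)^k\le44/\eta+\sqrt F$ and $k=\Omega_\eta(\log(2F))$. The budget is $O_\eta(nF/\log(2F))$. $\square$

## D Proofs for the Examples

### D.1 Proof of Theorem 5

*Upper bound.* Estimate $t=e_0^\top\theta$ within $\varepsilon/2$. If the estimate has absolute value at most $\varepsilon/2$, return $e_0$. Otherwise the sign of $t$ is known. Values are invariant under $\theta\mapsto-\theta$, so by negating rewards if needed we may assume $t\ge0$.

Each $a_v$ with $v\ne\star$ is an action. We can therefore run Algorithm 1 with accuracy $\varepsilon/4$ to find a node $v$ with $a_v^\top\theta,\,b_v^\top\theta\ge-\varepsilon/4$. There are three cases.

- If $v=\star$, the endpoints of $[a_o,e_0]$ have means at most $\varepsilon/8$ and at least $0$, respectively.
- If $v\ne\star$ and $a_v^\top\theta\le2t$, the endpoints of the first segment of $v$ have means at least $-\varepsilon/4$ and at most $0$, respectively.
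- Otherwise the same holds for the second segment of $v$.

In each case, the segment contains a point whose mean has absolute value at most $\varepsilon/4$. Adjacent grid points differ in mean by at most $\varepsilon/4$, so some arm on the segment has $|x^\top\theta|\le\varepsilon/2$.

Estimate the endpoints of the one or two segments belonging to $v$ within $\varepsilon/4$, and interpolate. The grid point with the smallest absolute estimate has $|x^\top\theta|\le\varepsilon$, so it is $\varepsilon$-optimal. Giving each of the three stages failure probability $\delta/3$ proves the bound.

*Lower bound.* Let $\omega$ be clean. By (3), all means have absolute value at most $11\varepsilon\le1$. On $[a_o,e_0]$ and on every first segment, both endpoint means have the same sign and absolute value at least $7\varepsilon/4$. On the second segment of any $v\ne v_L$, both are at most $-5\varepsilon/4$.

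The second segment of $v_L$ contains a sign change, so the optimal value is at least $-\varepsilon/8$. Every $\varepsilon$-optimal arm therefore lies on that segment and differs from $-e_0$. Its component orthogonal to $e_0$ is a nonzero multiple of $\phi_{v_L}$, which identifies $v_L$ by (1). Lemma 2 completes the proof. $\square$

### D.2 Proof of Theorem 6

At each node, the actions for the two outgoing edges are negatives of each other. Following edges of nonnegative mean gives an arm $x^*$ of value $g\ge0$. Any other arm contains the negative of an action of $x^*$, at the point where the paths first separate. Its value is thus at most $-g$. The arm that leaves $x^*$ at its weakest edge and then follows nonnegative edges has value exactly $-g$. Hence $\Delta=2g$, and a tie requires $z^\top\theta=0$ for some action $z$.

Let $\lambda$ tend to the uniform distribution on $\mathcal Z(x^*)$. In the limit, $\|z\|^2_{A_\lambda^{-1}}\le L$ for $z\in\mathcal Z(x^*)$. For each competitor, choose its action $z'$ at the point of separation, so that $-z'\in\mathcal Z(x^*)$. Then $\|z-z'\|^2_{A_\lambda^{-1}}\le4L$ in the limit, and $(z-z')^\top\theta\ge\Delta$. This gives $H_{\rm R}\le4L/\Delta^2$.

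A sequential learner walks from the root. At each node it estimates an outgoing action within $\varepsilon/2$, with failure probability $\delta/L$, and follows the estimated sign. If all estimates are accurate, every action of its arm has mean at least $-\varepsilon/2$. Every other arm then has value at most $\varepsilon/2$, so the output is $\varepsilon$-optimal.

Finally, let $\omega$ be clean. By (2), every action on the planted path has mean in $[15\varepsilon/2,17\varepsilon/2]$. That path is therefore the best arm, with $\Delta\in[15\varepsilon,17\varepsilon]$. It identifies $v_L$, so Lemma 2 applies as in Appendix A.3. $\square$
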